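\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sign}{sign}

\title{Limits of In-Context Learning for Attention Scheme:\\
the Width and Token Size Needed to Reproduce a Gradient Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

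\begin{document}
\maketitle

\begin{abstract}
Large language models adapt to a task through their context. A common explanation is that an update of the tokens acts like a gradient step on the weights. For attention regression, Gao, Song and Xie showed that each kind of update amounts to a bounded shift of the regression target. We ask when the two shifts can be made \emph{equal} in self-attention. The trained matrix is $d\times d$. A frozen head that imitates it may have $k$ extra dimensions, and its tokens may be updated arbitrarily.
\begin{itemize}
\item At Gaussian initialization, reproducing all steps of length $\eta$ takes $k=(1+o(1))(48/\pi^2)^{1/3}(\eta d)^{2/3}$, for $d^{-1+\gamma}\le\eta=o(\sqrt d)$. With any smaller constant, the error is a constant fraction of the step.
\item For arbitrary weights we give an exact formula for $k$. For small steps it equals $1$ at almost every matrix, $\lfloor d/2\rfloor$ at the identity, and $d$ at zero.
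\item For an explicit step where $k=1$ suffices, relative error $\delta$ forces the squared token norm to be of order $\delta^{-(d/(4k)-1)}$ when $4k$ divides $d$. This exponent is attained. In particular, $10\%$ accuracy requires tokens of size $2^{\Omega(d/k)}$.
\end{itemize}
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Large language models (LLMs) built on Transformers \cite{vsp17} can learn from a prompt while their weights stay fixed. This ability is called in-context learning. One line of theory explains it by comparing the updates that the network makes to its tokens with the updates that gradient descent would make to its weights \cite{onr23,lsx23}. Gao, Song and Xie \cite{gsx23} carried out this comparison for a whole attention matrix, with the query-key matrix as the trained parameter. This paper determines how far their conclusion can be strengthened.

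\paragraph{Attention regression}
The model of \cite{gsx23} has scores $A_1XA_2^\top$. In self-attention the same tokens serve as queries and as keys, so $A_1=A_2$.

\begin{definition}[Self-attention regression]\label{def:regression}
For tokens $A\in\R^{n\times d}$, weights $X\in\R^{d\times d}$ and a target $B\in\R^{n\times n}$, let
\begin{align*}
F(A,X):=\diag(\exp(AXA^\top)\one_n)^{-1}\exp(AXA^\top),\qquad
L(X):=0.5\|F(A,X)-B\|_F^2 ,
\end{align*}
where $\exp$ acts entrywise. We always assume that $d\ge2$ and that $[A,\one_n]$ has rank $d+1$. We call $A$ \emph{whitened} if $A^\top A=I_d$ and $A^\top\one_n=0$.
\end{definition}

Let $b=\vect(B)$. A weight update $X_t\to X_{t+1}$ and a token update $A\to A'$ change the residual in the same way as replacing $b$ by, respectively,
\begin{align*}
\wt b=b-\vect(F(A,X_{t+1})-F(A,X_t)),\qquad
\wh b=b-\vect(F(A',X_t)-F(A,X_t)).
\end{align*}
The main theorems of \cite{gsx23} bound each shift by $\exp(O(R^2+\log n))$ times the size of the update. Here $R$ bounds the norms of the weights and of the row blocks of $A\otimes A$. The authors read this as evidence that the two updates are alike.

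\paragraph{From bounded shifts to equal shifts}
The natural strengthening is that every weight update has a token update with $\wh b=\wt b$. This is easy when $A_1$ and $A_2$ move independently and $X_t$ is invertible: replace $A_1$ by $A_1X_{t+1}X_t^{-1}$. In self-attention it is false. We measure the failure by allowing the frozen head to be wider than the trained one.

\begin{definition}[Width]\label{def:width}
A matrix $W\in\R^{m\times m}$ \emph{reproduces} $X$ if
\begin{align*}
\inf_{A'\in\R^{n\times m}}\|F(A',W)-F(A,X)\|_F=0 .
\end{align*}
For $\eta>0$, let $\wid(X_t,\eta)$ be the least $m$ for which a single $W$ reproduces every $X$ with $\|X-X_t\|_F\le\eta$.
\end{definition}

For $W=X_t$ and $X=X_{t+1}$, the norm above is $\|\wt b-\wh b\|_2$. The tokens $A'$ are unrestricted, so our lower bounds hold for any mechanism that computes them, of any depth. To our knowledge, earlier work gives only $d+1\le\wid(X_t,\eta)\le2d$. The first bound follows from the dimension of congruence orbits \cite{dd11}, and the second from the frozen head used in \cite{lcw21}.

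\paragraph{The size of the tokens}
Since \cite{gsx23} works under norm bounds, we also ask how large $A'$ must be. Softmax ignores row means, so we remove them from the scores with $\Pi:=I_n-\one_n\one_n^\top/n$.

\begin{definition}[Cost]\label{def:cost}
Let $A$ be whitened and let $\mathcal X\subset\R^{d\times d}$. We define $\cost(\mathcal X,k,\epsilon)$ as the infimum of all $\kappa$ with the following property. There is a matrix $W$ of size $d+k$ such that every $X\in\mathcal X$ has tokens $A'$ satisfying, in spectral norm,
\begin{align*}
\|(A'WA'^\top-AXA^\top)\Pi\|\le\epsilon\qquad\text{and}\qquad\|W\|\cdot\|A'\|^2\le\kappa .
\end{align*}
\end{definition}

We have $\|A'\|^2=\|A'\otimes A'\|$. Hence a pair $(A',W)$ that meets the norm bounds of \cite{gsx23} has $\|W\|\cdot\|A'\|^2\le\sqrt nR^2$.

\section{Our Results}

We treat Gaussian weights in Section~\ref{sec:res:gauss}, arbitrary weights in Section~\ref{sec:res:exact}, and bounded tokens in Section~\ref{sec:res:cost}. Each lower bound has a matching construction. Every step below is a gradient step on $L$ for a suitable row-stochastic target and learning rate (Lemma~\ref{lem:gradient}). The letters $c,C$ denote positive absolute constants.

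\subsection{Gaussian Weights}\label{sec:res:gauss}

\begin{theorem}[Width at Gaussian initialization]\label{thm:gauss}
Assume the following.
\begin{itemize}
\item $X_t$ has independent $\mathcal N(0,1/d)$ entries.
\item $\gamma>0$ and $\beta\in[0,1)$ are fixed, and $d^{-1+\gamma}\le\eta=o(\sqrt d)$.
\item $k_*:=(48/\pi^2)^{1/3}(\eta d)^{2/3}$.
\end{itemize}
Then, with probability $1-o(1)$ as $d\to\infty$:
\begin{itemize}
\item {\bf Part 1.} $\wid(X_t,\eta)=d+(1+o(1))k_*$.
\item {\bf Part 2.} Let $A$ be whitened and $\eta\le1$. For every $W$ of size at most $d+\beta k_*$ there is $X_{t+1}$ with $\|X_{t+1}-X_t\|_F\le\eta$ such that
\begin{align*}
\inf_{A'}\|F(A',W)-F(A,X_{t+1})\|_F\ge c(1-\beta)^{3/2}\,\frac\eta n,
\qquad\text{while}\qquad\|\wt b-b\|_2\le C\,\frac\eta n .
\end{align*}
\end{itemize}
\end{theorem}

Take $W=X_t$ in Part 2. Then every token update has $\|\wt b-\wh b\|_2\ge c\|\wt b-b\|_2$. So the best token update beats leaving the tokens unchanged by at most a constant factor. For $\eta<0.01$ this weight update meets the hypotheses of \cite{gsx23} with $R=O(\sqrt d)$.

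\subsection{Arbitrary Weights}\label{sec:res:exact}

Write $S_X:=(X+X^\top)/2$ and $K_X:=(X-X^\top)/2$. For $s\ge0$, let $\nu_X^+(s)$ and $\nu_X^-(s)$ count the positive and negative eigenvalues of the Hermitian matrix
\begin{align*}
H_X(s):=S_X+\ii\sqrt s\,K_X .
\end{align*}

\begin{definition}[Profile]
For a step function $\sigma$ on $(0,\infty)$ with finitely many jumps, let $\TV(\sigma)$ be $|\sigma(\infty)|$ plus the sum of the absolute values of its jumps. We call $\sigma$ a \emph{profile of size $m$} if its values lie in $m+2\Z$ and $\TV(\sigma)\le m$.
\end{definition}

\begin{theorem}[Exact width]\label{thm:exact}
For every $X_t$ and $\eta>0$, $\wid(X_t,\eta)$ is the least $m\ge d+1$ that admits a profile $\sigma$ of size $m$ such that
\begin{align}\label{eq:corridor}
\nu_X^+(s)\le\frac{m+\sigma(s)}2,\qquad\nu_X^-(s)\le\frac{m-\sigma(s)}2
\end{align}
for each $X$ with $\|X-X_t\|_F\le\eta$ and all but finitely many $s$. In particular:
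\begin{itemize}
\item {\bf Part 1.} For almost every $X_t$, the width is $d+1$ once $\eta$ is small enough.
\item {\bf Part 2.} For $X_t=\left(\begin{smallmatrix}0&2I_{d/2}\\0&0\end{smallmatrix}\right)$, one $W$ of size $d+1$ reproduces every $X$ with $\|X-X_t\|<1$.
\item {\bf Part 3.} For $X_t=I_d$ and every $\eta<1$, the width is $\lfloor3d/2\rfloor$.
\item {\bf Part 4.} For skew-symmetric $X_t$, including $X_t=0$, the width is $2d$. It is never larger.
\end{itemize}
\end{theorem}

\subsection{Bounded Tokens}\label{sec:res:cost}

The matrix in Part 2 reads queries and keys from separate halves of each token, so it encodes the model of \cite{gsx23} with independent $A_1,A_2$. One extra dimension is enough there. Our last result shows that this saving has an exponential price.

\begin{theorem}[Width against token size]\label{thm:cost}
Assume the following.
\begin{itemize}
\item $A$ is whitened, and $d=4k\ell$ for positive integers $k,\ell$.
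\item $0<\tau\le1/2$ and $0<\epsilon\le\tau/10$.
\item $X_t=\left(\begin{smallmatrix}0&2I\\0&0\end{smallmatrix}\right)$ and $X_{t+1}=\left(\begin{smallmatrix}0&(2-\tau)I\\\tau I&0\end{smallmatrix}\right)$, so that $\|X_{t+1}-X_t\|=\tau$.
\end{itemize}
Then:
\begin{itemize}
\item {\bf Part 1.} $\cost(\{X_t,X_{t+1}\},k,\epsilon)\ge\frac12(\tau/(5\epsilon))^{\ell-1}$.
\item {\bf Part 2.} $\cost(\{X_t,X_{t+1}\},k,\epsilon)\le C^\ell(\tau/\epsilon)^{\ell-1}$.
\item {\bf Part 3.} If $\tau\le c$, then $\cost(\{X:\|X-X_t\|\le\tau\},k,\epsilon)\le C^\ell(\tau/\epsilon)^{2\ell-1}$.
\end{itemize}
\end{theorem}

At $\epsilon=\tau/10$ the cost is at least $2^{d/(4k)-2}$, however short the step is. A cost polynomial in $d$ therefore needs $k=\Omega(d/\log d)$, and this order suffices. The exponent is exact for the single step. For the whole ball, Parts 1 and 3 place it between $\ell-1$ and $2\ell-1$.

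All three theorems concern the attention matrix of one unmasked head with an unconstrained matrix $X$, as in \cite{gsx23}. They do not restrict networks that imitate only the output of that head by other means.

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:preli} lists notations and cited facts. Section~\ref{sec:reduction} reduces token updates to linear maps. Section~\ref{sec:signature} builds a frozen head from a profile. Sections~\ref{sec:exact}, \ref{sec:gauss} and \ref{sec:cost} prove Theorems~\ref{thm:exact}, \ref{thm:gauss} and \ref{thm:cost}, respectively.

\section{Related Work}\label{sec:related}

\paragraph{In-Context Learning}
\cite{onr23} showed that a linear self-attention layer can perform a gradient step for linear regression. \cite{lsx23} bounded the two target shifts for a single softmax regression, and \cite{gsx23} extended these bounds to attention matrices. \cite{dmm25,gmgd25} study the opposite direction to ours and absorb a context into the weights of the feed-forward block. \cite{acy26} relates weight updates to activation shifts at first order. \cite{hlzl25} emulates a given head with a frozen two-layer module whose prompt contains the vectorized weights.

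\paragraph{Transformer Theory}
The closest setting to ours is that of \cite{lcw21}. There the head is frozen at $\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$, and the tokens are chosen to approximate a sparse attention matrix. The same head of size $2d$ reproduces every $d\times d$ matrix. Theorem~\ref{thm:gauss} lowers the $d$ extra dimensions to $\Theta((\eta d)^{2/3})$ at Gaussian weights. \cite{ptb24} proves limits for prefixes, which leave the existing tokens unchanged.

\paragraph{Bilinear Forms}
The normal form in Section~\ref{sec:signature} is a special case of the classical one for real symmetric and skew pairs \cite{t91}. The codimensions and local deformations of congruence orbits are described in \cite{dd11,dfs12}. The equation $PWP^\top=X$ is studied over $\CC$ for skew-symmetric $X$ in \cite{bcd22}.

The function $\nu_X^+-\nu_X^-$ is a reparametrization of the Levine--Tristram signature \cite{l69,t69}. Such eigenvalue counts also govern the sizes of isotropic subspaces \cite{ls08} and of presentations of real Blanchfield forms \cite{bf12}. Our Lemma~\ref{lem:one} adapts the partial fraction proof of the converse to Cauchy interlacing \cite{fp57}. The polynomial filter in Lemma~\ref{lem:cost_lower} is in the spirit of \cite{bt17}. The constructions in Section~\ref{sec:cost} borrow Krylov matrices from pole placement, where a similar growth is known as peaking \cite{sk91}.

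\section{Preliminary}\label{sec:preli}

Section~\ref{sec:notations} fixes notations, and Section~\ref{sec:facts} states the results that we use without proof.

\subsection{Notations}\label{sec:notations}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\oplus$ for a block diagonal sum. The function $\log$ acts entrywise. The eigenvalues of a Hermitian matrix are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Let $J:=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

We call $X$ a \emph{restriction} of $W$ if $X=PWP^\top$ for a real matrix $P$. If $P$ is square and invertible, then $X$ and $W$ are \emph{congruent}.

Let $\sigma_X:=\nu_X^+-\nu_X^-$ and $p_X(s):=\det H_X(s)$. Transposition shows that $\det(S_X+zK_X)$ is even in $z$. So for $X$ of size $d$, the function $p_X$ is a real polynomial of degree at most $\lfloor d/2\rfloor$. Relations between step functions are understood to hold outside a finite set.

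For $\theta\in[0,\pi/2)$, let $\wh H_X(\theta):=(e^{\ii\theta}X+e^{-\ii\theta}X^\top)/2=\cos\theta\cdot H_X(\tan^2\theta)$. Its spectral and Frobenius norms are at most those of $X$.

\subsection{Facts}\label{sec:facts}

\begin{fact}\label{fac:hermitian}
Let $H,H'$ be Hermitian matrices of the same size.
\begin{itemize}
\item Part 1. A limit of matrices $PHP^*$ has at most as many positive eigenvalues as $H$, and at most as many negative ones.
\item Part 2 (Hoffman--Wielandt). $\sum_i(\lambda_i(H)-\lambda_i(H'))^2\le\|H-H'\|_F^2$.
\end{itemize}
\end{fact}

\begin{fact}[Rigidity \cite{eyy12}; Theorem 2.9 in \cite{bk16}]\label{fac:rigidity}
Let $H$ be a $d\times d$ Hermitian matrix whose entries on and above the diagonal are independent centered Gaussians, real or complex. Suppose that $\mathbb E|H_{ij}|^2=1/d$ for $i\ne j$ and $\mathbb EH_{ii}^2\le2/d$. Define $g_i$ by $\frac d{2\pi}\int_{g_i}^2\sqrt{4-x^2}\,\mathrm dx=i-\frac12$. For fixed $\delta,q>0$ and large $d$, with probability at least $1-d^{-q}$,
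\begin{align*}
|\lambda_i(H)-g_i|\le d^{-1+\delta}\qquad\text{for all }d/4\le i\le3d/4 .
\end{align*}
\end{fact}

\begin{fact}[\cite{ds01}]\label{fac:norm}
A $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries has spectral norm at most $3$ with probability $1-o(1)$.
\end{fact}

\section{From Attention to Bilinear Forms}\label{sec:reduction}

Section~\ref{sec:equivalence} shows that arbitrary token updates are no stronger than linear ones. Section~\ref{sec:gradient} shows that every weight update is a gradient step. By the rank assumption we can fix $\Lambda\in\R^{d\times n}$ with $\Lambda A=I_d$ and $\Lambda\one_n=0$. For whitened $A$ we take $\Lambda=A^\top$.

\subsection{Basic Equivalence}\label{sec:equivalence}

\begin{lemma}\label{lem:reduction}
The following statements hold.
\begin{itemize}
\item Part 1. $W$ reproduces $X$ if and only if $X$ is a limit of restrictions of $W$. In that case $\nu_X^\pm(s)\le\nu_W^\pm(s)$ for all $s\ge0$.
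\item Part 2. In Definition~\ref{def:cost}, it is equivalent to ask for $P$ with $\|PWP^\top-X\|\le\epsilon$ and $\|W\|\cdot\|P\|^2\le\kappa$.
\item Part 3. If $A$ is whitened and $\|X\|,\|X'\|\le4$, then for all $A'$ and $W$,
\begin{align*}
\|F(A',W)-F(A,X)\|_F&\ge\frac{e^{-8}}{2n}\min\Big\{1,\ \inf_P\|PWP^\top-X\|_F\Big\},\\
\|F(A,X')-F(A,X)\|_F&\le\frac{e^8}n\|X'-X\|_F .
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
We have $\log F(A',W)=A'WA'^\top-v\one_n^\top$ for some $v\in\R^n$. With $P:=\Lambda A'$, this gives
\begin{align}\label{eq:log}
\Lambda(\log F(A',W)-\log F(A,X))\Lambda^\top=PWP^\top-X .
\end{align}
Conversely, for any $P$, the tokens $A'=AP$ have scores $A(PWP^\top)A^\top$.

{\bf Proof of Part 1.}
The equivalence follows from these two observations, because $\log$ is continuous at the positive matrix $F(A,X)$. The inequality follows from $H_{PWP^\top}(s)=PH_W(s)P^\top$ and Fact~\ref{fac:hermitian}.

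{\bf Proof of Part 2.}
We have $\|A\|=1$ and $\Pi A=A$. So the maps $A'\mapsto A^\top A'$ and $P\mapsto AP$ increase neither the norm nor the error.

{\bf Proof of Part 3.}
The rows of $A$ have norm at most $1$, so the entries of $F(A,X)$ lie in $[e^{-8}/n,e^8/n]$. If the left side of the first inequality is below $e^{-8}/(2n)$, then all entries of $F(A',W)$ exceed $e^{-8}/(2n)$. On that range $\log$ is $2e^8n$-Lipschitz, and Eq.~\eqref{eq:log} gives the claim. For the second inequality, note that the softmax Jacobian $\diag(f)-ff^\top$ has norm at most $\|f\|_\infty\le e^8/n$ along the segment from $X$ to $X'$.
\end{proof}

\subsection{Gradient}\label{sec:gradient}

\begin{lemma}\label{lem:gradient}
For all $X,\Delta\in\R^{d\times d}$ there are a row-stochastic $B$ and $\zeta>0$ with $\nabla L(X)=-\zeta\Delta$.
\end{lemma}

\begin{proof}
Let $f_j$ and $b_j$ be the rows of $F(A,X)$ and $B$. By the chain rule, $\nabla L(X)=A^\top MA$, where row $j$ of $M$ is $(\diag(f_j)-f_jf_j^\top)(f_j-b_j)$. The matrix $\diag(f_j)-f_jf_j^\top$ is invertible on $\one_n^\perp$, and the rows of $\Lambda^\top\Delta\Lambda$ lie in $\one_n^\perp$. So we can choose $f_j-b_j\in\one_n^\perp$, proportional to $\zeta$, with $M=-\zeta\Lambda^\top\Delta\Lambda$. For small $\zeta$, each $b_j$ is a probability vector.
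\end{proof}

\section{Frozen Heads from Profiles}\label{sec:signature}

This section supplies the tool for our upper bounds on the width. Section~\ref{sec:blocks} assigns a matrix to each profile. Sections~\ref{sec:one} and \ref{sec:many} construct restrictions of that matrix.

\subsection{Basic Blocks}\label{sec:blocks}

\begin{definition}\label{def:blocks}
We use four kinds of blocks.
\begin{itemize}
\item For $\omega=\pm1$, the $1\times1$ block $(\omega)$.
\item For $\omega=\pm1$ and $\rho>0$, the block $\omega(I_2+\rho^{-1/2}J)$.
\item For $\rho<0$, the block $\diag(1,-1)+|\rho|^{-1/2}J$.
\item For $\operatorname{Im}\rho>0$, the matrix of the form $\operatorname{Re}\,u^\top(I_2+\rho^{-1/2}J)v$ on $\CC^2\cong\R^4$.
\end{itemize}
The first two kinds are \emph{signed}, and the others are \emph{neutral}. A direct sum of blocks is \emph{standard} if no neutral block is repeated and no signed block occurs together with its negative. A matrix $X$ of size $d$ is \emph{simple} if $p_X(0)\ne0$ and $p_X$ has $\lfloor d/2\rfloor$ distinct complex roots.
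\end{definition}

Up to constant factors, the polynomials of the four blocks are $1$, $1-s/\rho$, $1-s/\rho$ and $(1-s/\rho)(1-s/\bar\rho)$. The first block has signature $\omega$. The second has signature $2\omega$ for $s<\rho$ and $0$ for $s>\rho$. A neutral block has signature $0$ at $s=0$ and no positive root, so its signature is always $0$.

It follows that the signature of a standard matrix of size $m$ is a profile of size $m$. Every profile $\sigma$ of size $m$ arises in this way. Its jumps and final value prescribe signed blocks of total size $\TV(\sigma)$. The number $m-\TV(\sigma)$ is even, and distinct blocks with $\rho<0$ fill the remaining dimensions.

A standard matrix with no repeated block is simple. So the matrices that are not simple form a proper algebraic subset, and almost every matrix is simple.

\begin{lemma}\label{lem:normal}
Every simple matrix $X$ is congruent to a standard matrix with no repeated block. Its blocks are determined by the roots of $p_X$ and by $\sigma_X$.
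\end{lemma}

\begin{proof}
Let $S=S_X$, $K=K_X$ and $T=S^{-1}K$. Then $p_X(-z^2)=\det S\cdot\det(I+zT)$. So $T$ has the distinct eigenvalues $\pm(-1/\rho)^{1/2}$, where $\rho$ runs over the roots, together with $0$ if $d$ is odd. Hence $\CC^d$ is the direct sum of $\ker T$ and the planes $V_\rho:=\ker(T^2+\rho^{-1}I)$.

The matrix $ST^2=KS^{-1}K$ is symmetric, so these spaces are orthogonal for the bilinear form $S$. They are $T$-invariant, so they are also orthogonal for $K=ST$. The form $S$ is nondegenerate on each of them. If $d$ is odd, $\ker T$ gives a $1\times1$ block.

For real $\rho$, choose a real basis of $V_\rho$ in which $S$ has a matrix $S_\rho\in\{\pm I_2,\diag(1,-1)\}$. For $\operatorname{Im}\rho>0$, choose a complex basis with $S_\rho=I_2$. In each case $K$ has a matrix $aJ$, and $T^2=-\rho^{-1}I$ forces $a^2=\det(S_\rho)/\rho$. Negating one basis vector changes the sign of $a$. This gives the blocks with real $\rho$. For $\operatorname{Im}\rho>0$, the real vectors $(u+\bar u)/\sqrt2$ with $u\in V_\rho$ give the fourth kind. The signs $\omega$ are read from the jumps and the final value of $\sigma_X$.
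\end{proof}

\subsection{Removing One Dimension}\label{sec:one}

\begin{lemma}\label{lem:one}
Let $W$ and $Y$ be standard, of sizes $m$ and $m-1$, with $|\sigma_W-\sigma_Y|=1$. Then $Y$ is a restriction of $W$.
\end{lemma}

\begin{proof}
A block that occurs in both matrices can be deleted from both, so assume there is none. Then the jump of $\sigma_W-\sigma_Y$ at $\rho>0$ has absolute value twice the total number of blocks at $\rho$. So this number is at most one. In the same way there is exactly one $1\times1$ block in total. Thus $W$ and $Y$ are simple and have no common root. If $Y$ is empty, we are done.

Let $g:=p_Y/p_W$. Since $\nu_W^--\nu_Y^-=(1-\sigma_W+\sigma_Y)/2$, we have
\begin{align}\label{eq:sign}
\sign g(s)=(-1)^{\nu_W^-(s)-\nu_Y^-(s)}=\sigma_W(s)-\sigma_Y(s).
\end{align}
Expand $g$ over the roots of $p_W$:
\begin{align*}
g(s)=a_\infty+\sum_\rho\frac{a_\rho}{1-s/\rho}.
\end{align*}
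Consider a block of $W$ with root $\rho>0$ and sign $\omega$. The right side of Eq.~\eqref{eq:sign} passes from $\omega$ to $-\omega$ at $\rho$, so $a_\rho$ has sign $\omega$. If $m$ is even, then $\deg p_Y<\deg p_W$ and $a_\infty=0$. If $m$ is odd, the degrees agree, and Eq.~\eqref{eq:sign} shows that $a_\infty$ has the sign of the $1\times1$ block of $W$.

For $v\in\R^m$, the function $v^\top H_W(s)^{-1}v$ is a sum over the blocks of $W$. In the coordinates of each block, the four kinds contribute
\begin{align*}
\omega v_1^2,\qquad\frac{\omega(v_1^2+v_2^2)}{1-s/\rho},\qquad\frac{v_1^2-v_2^2}{1-s/\rho},\qquad
\frac{w^\top w}{1-s/\rho}+\frac{\overline{w^\top w}}{1-s/\bar\rho},
\end{align*}
where $w\in\CC^2$ is arbitrary. The last expression comes from splitting the block over $\CC$ into $I_2+\rho^{-1/2}J$ and its conjugate. By the signs found above, we can choose $v\ne0$ with $v^\top H_W(s)^{-1}v=g(s)$.

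Let the rows of $P$ be an orthonormal basis of $v^\perp$, and let $Y':=PWP^\top$. Then
\begin{align*}
p_{Y'}(s)=p_W(s)\cdot\frac{v^\top H_W(s)^{-1}v}{\|v\|_2^2}=\frac{p_Y(s)}{\|v\|_2^2},
\end{align*}
where the 1st step is Cramer's rule and the 2nd step is the choice of $v$. So $Y'$ is simple and has the same roots as $Y$. Fact~\ref{fac:hermitian} gives $|\sigma_W-\sigma_{Y'}|=1$. Hence Eq.~\eqref{eq:sign} holds for $Y'$ as well, and $\sigma_{Y'}=\sigma_Y$. By Lemma~\ref{lem:normal}, $Y'$ is congruent to $Y$.
\end{proof}

\subsection{Removing Several Dimensions}\label{sec:many}

\begin{lemma}\label{lem:many}
Let $W$ and $X$ be standard, of sizes $m>d$, with $|\sigma_W-\sigma_X|\le m-d$. Then $X$ is a restriction of $W$.
\end{lemma}

\begin{proof}
We use induction on $k:=m-d$. For $k=1$ the difference $\sigma_W-\sigma_X$ is odd, so Lemma~\ref{lem:one} applies. For $k\ge2$, the function $\phi:=((k-1)\sigma_W+\sigma_X)/k$ satisfies
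\begin{align}\label{eq:phi}
|\phi-\sigma_W|\le1,\qquad|\phi-\sigma_X|\le k-1,\qquad\TV(\phi)\le\frac{(k-1)m+d}k=m-1 .
\end{align}
We round $\phi$ to the lattice $m-1+2\Z$. Let $U$ be uniform on $[0,2)$, and let $r(y)$ be the largest lattice point that is at most $y+U$. The map $r$ is monotone, fixes the lattice, and has $\mathbb E\,r(y)=y$. The values of $\sigma_W\pm1$ and $\sigma_X\pm(k-1)$ lie in the lattice. So $r\circ\phi$ still satisfies the first two bounds of Eq.~\eqref{eq:phi}.

By monotonicity, $\mathbb E|r(y)-r(y')|=|y-y'|$. Also $\mathbb E|r(y)|=|y|$, unless $y$ lies between the lattice points $-1$ and $1$, in which case $|r(y)|=1$. Therefore $\mathbb E\,\TV(r\circ\phi)\le\TV(\phi)+1\le m$. The integer $\TV(r\circ\phi)$ has the parity of $m-1$, so it is at most $m-1$ for some $U$.

For this $U$, let $Y$ be a standard matrix of size $m-1$ with signature $r\circ\phi$. Then $Y$ is a restriction of $W$ by Lemma~\ref{lem:one}, and $X$ is a restriction of $Y$ by induction.
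\end{proof}

\section{In-Context Learning for Arbitrary Weights}\label{sec:exact}

Section~\ref{sec:formula} proves the general formula for the width, and Section~\ref{sec:exact:main} evaluates it.

\subsection{The Width Formula}\label{sec:formula}

\begin{lemma}\label{lem:formula}
Some $W$ of size $m$ reproduces the whole ball $\|X-X_t\|_F\le\eta$ if and only if $m\ge d+1$ and some profile of size $m$ satisfies Eq.~\eqref{eq:corridor} on that ball.
\end{lemma}

\begin{proof}
Suppose that $m\ge d+1$ and that $\sigma$ is such a profile. Let $W$ be standard of size $m$ with $\sigma_W=\sigma$. For simple $X$ we have $\nu_X^\pm=(d\pm\sigma_X)/2$, so Eq.~\eqref{eq:corridor} says that $|\sigma-\sigma_X|\le m-d$. By Lemmas~\ref{lem:normal} and \ref{lem:many}, every simple $X$ in the ball is a restriction of $W$. These matrices are dense in the ball, and Lemma~\ref{lem:reduction} applies.

Conversely, suppose that $W$ reproduces the ball. If $m\le d$, pad $W$ with zeros to size $d$. Then $p_{PWP^\top}=\det(P)^2p_W$, so $p_X$ is a scalar multiple of $p_W$ throughout the ball. But rescaling the skew part of a simple interior point moves its roots, a contradiction. So $m\ge d+1$.

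Now take simple matrices $W_j\to W$. Along a subsequence, the number and signs of their signed blocks are constant, and the positive roots converge in $[0,\infty]$. Then $\sigma_{W_j}$ converges outside a finite set to a step function $\sigma$. Merging jumps, or sending them to $0$ or $\infty$, does not increase $\TV$. So $\sigma$ is a profile of size $m$. Continuity of eigenvalues gives $\nu_W^\pm\le(m\pm\sigma)/2$, and Lemma~\ref{lem:reduction} gives Eq.~\eqref{eq:corridor}.
\end{proof}

\subsection{Main Result}\label{sec:exact:main}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The formula is Lemma~\ref{lem:formula}.

{\bf Proof of Part 1.}
Let $X_t$ be simple with $r$ positive roots. For small $\eta$, each $X$ in the ball is simple with $r$ positive roots close to these, and $\sigma_X$ takes the same sequence of values as $\sigma_{X_t}$. If $r=0$, let $\sigma:=\sigma_{X_t}+1$, so that $\TV(\sigma)\le2$. Otherwise cut $(0,\infty)$ into $r$ intervals, each with one root in its interior. On each interval let $\sigma$ be the mean of the two values of $\sigma_{X_t}$. Then $\TV(\sigma)\le2(r-1)+|\sigma_{X_t}(\infty)|+1\le d$. In both cases $\sigma$ is a profile of size $d+1$ with $|\sigma-\sigma_X|=1$ throughout the ball.

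{\bf Proof of Part 2.}
For every $\theta$, the matrix $\wh H_{X_t}(\theta)$ has eigenvalues $1$ and $-1$, each $d/2$ times. So $\sigma_X=0$ whenever $\|X-X_t\|<1$. The first paragraph of the proof of Lemma~\ref{lem:formula} applies with $m=d+1$ and $\sigma=1$.

{\bf Proof of Part 3.}
On the ball, $S_X$ is positive definite. The spectrum of $\ii K_X$ is symmetric about $0$, so $\nu_X^-\le\lfloor d/2\rfloor$. Hence the constant profile $\lceil d/2\rceil$ satisfies Eq.~\eqref{eq:corridor} with $m=d+\lfloor d/2\rfloor$. For the lower bound, $X=I_d$ forces $\nu_W^+(s)\ge d$ for all $s$. Now take $X=I_d+K$, where $K$ is small, skew-symmetric and of rank $2\lfloor d/2\rfloor$. This forces $\nu_W^-(s)\ge\lfloor d/2\rfloor$ for large $s$.

{\bf Proof of Part 4.}
For small $\delta>0$, the matrices $X_t\pm\delta I_d$ force $\nu_W^\pm(0)\ge d$. The zero profile always satisfies Eq.~\eqref{eq:corridor} with $m=2d$.
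\end{proof}

\section{In-Context Learning for Gaussian Weights}\label{sec:gauss}

Section~\ref{sec:gauss:eig} locates the eigenvalues of $\wh H_{X_t}(\theta)$ near zero. Sections~\ref{sec:gauss:upper} and \ref{sec:gauss:lower} prove the two bounds, and Section~\ref{sec:gauss:main} combines them. We keep the assumptions of Theorem~\ref{thm:gauss}, and set $\varrho:=\sqrt2/\pi$ and $j_*:=k_*/2$. The constant in $k_*$ is chosen so that
\begin{align}\label{eq:jstar}
\frac{j_*^3}{3(\varrho d)^2}=\eta^2 .
\end{align}

\subsection{Eigenvalues near Zero}\label{sec:gauss:eig}

\begin{lemma}\label{lem:eig}
With probability $1-o(1)$, we have $\|X_t\|\le3$ and, uniformly over $\theta$ and $|i-d/2|\le2j_*$,
\begin{align*}
\lambda_i(\wh H_{X_t}(\theta))=\frac{d/2-i+o(j_*)}{\varrho d}.
\end{align*}
\end{lemma}

\begin{proof}
The matrix $\sqrt2\,\wh H_{X_t}(\theta)$ satisfies the assumptions of Fact~\ref{fac:rigidity}. This is true for any sequence $\theta=\theta_d$, so the probability bound is uniform in $\theta$. Apply it with $\delta=\gamma/3$ and $q=3$ on a grid of spacing $d^{-2}$, and take a union bound. By Fact~\ref{fac:norm} we may assume that $\|X_t\|\le3$. The eigenvalues are then $3$-Lipschitz in $\theta$, so the estimate extends to all $\theta$.

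We have $d^{\gamma/3}=o(j_*)$ and $j_*=o(d)$. The semicircle density is continuous and equals $1/\pi$ at zero. So $g_i=\pi(d/2-i+o(j_*))/d$ in the stated range. Dividing by $\sqrt2$ gives the claim.
\end{proof}

In the rest of this section we work on this event and take $d$ large.

\subsection{Upper Bound}\label{sec:gauss:upper}

\begin{lemma}\label{lem:gauss_upper}
For every fixed $\delta\in(0,1)$, we have $\wid(X_t,\eta)\le d+(1+\delta)k_*+2$.
\end{lemma}

\begin{proof}
Let $\|X-X_t\|_F\le\eta$. Suppose that $\wh H_X(\theta)$ has at least $d/2+(1+\delta)j_*$ positive eigenvalues. Then
\begin{align*}
\eta^2\ge&~\|\wh H_X(\theta)-\wh H_{X_t}(\theta)\|_F^2\\
\ge&~\sum_{d/2<i\le d/2+(1+\delta)j_*}\min\{\lambda_i(\wh H_{X_t}(\theta)),0\}^2\\
=&~((1+\delta)^3+o(1))\eta^2,
\end{align*}
where the 1st step holds because $X\mapsto\wh H_X(\theta)$ is a linear contraction, the 2nd step uses Fact~\ref{fac:hermitian}, and the 3rd step uses Lemma~\ref{lem:eig} and Eq.~\eqref{eq:jstar}. This is a contradiction. The same argument applies to negative eigenvalues. So the zero profile satisfies Eq.~\eqref{eq:corridor} for every even $m\ge d+(1+\delta)k_*$, and Lemma~\ref{lem:formula} applies.
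\end{proof}

The frozen head in this proof is a sum of distinct neutral blocks. It does not depend on $X_t$.

\subsection{Lower Bound}\label{sec:gauss:lower}

\begin{lemma}\label{lem:gauss_lower}
For every $W$ of size at most $d+\beta k_*$, there is $X_{t+1}$ with $\|X_{t+1}-X_t\|_F\le\eta$ and
\begin{align*}
\inf_P\|PWP^\top-X_{t+1}\|_F\ge(1-\beta)^{3/2}\eta/4 .
\end{align*}
\end{lemma}

\begin{proof}
One of $\nu_W^+(0)$ and $\nu_W^-(0)$ is at most $d/2+\beta j_*$. Assume that it is the first; the other case follows by changing all signs. Let
\begin{align*}
a:=\frac{1-\beta}3,\qquad\zeta:=\frac{aj_*}{\varrho d},\qquad i_*:=\frac d2+(\beta+a)j_* .
\end{align*}
We obtain $X_{t+1}$ by replacing each eigenvalue $\lambda_i$ of $S_{X_t}$ with $i\le i_*$ by $\max\{\lambda_i,\zeta\}$. The eigenvectors and the skew part are unchanged. Lemma~\ref{lem:eig} at $\theta=0$ and Eq.~\eqref{eq:jstar} give
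\begin{align*}
\|X_{t+1}-X_t\|_F^2=\sum_{i\le i_*}\max\{\zeta-\lambda_i,0\}^2=((\beta+2a)^3+o(1))\eta^2 .
\end{align*}
This is at most $\eta^2$, because $\beta+2a<1$.

Let $d/2+\beta j_*<i\le i_*$. The $i$-th eigenvalue of $S_{X_{t+1}}$ is at least $\zeta$, and that of $PS_WP^\top$ is at most $0$. Therefore
\begin{align*}
\|PWP^\top-X_{t+1}\|_F^2\ge&~\|PS_WP^\top-S_{X_{t+1}}\|_F^2\\
\ge&~(aj_*-1)\zeta^2\\
=&~((1-\beta)^3/9+o(1))\eta^2,
\end{align*}
where the 1st step takes symmetric parts, the 2nd step uses Fact~\ref{fac:hermitian}, and the 3rd step uses Eq.~\eqref{eq:jstar}.
\end{proof}

\subsection{Main Result}\label{sec:gauss:main}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By Lemmas~\ref{lem:gauss_lower} and \ref{lem:reduction}, the width exceeds $d+\beta k_*$ for every fixed $\beta<1$. Together with Lemma~\ref{lem:gauss_upper}, this proves Part 1. If $\eta\le1$, then $\|X_t\|,\|X_{t+1}\|\le4$. So Part 2 follows from Lemma~\ref{lem:gauss_lower} and Part 3 of Lemma~\ref{lem:reduction}.
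\end{proof}

\section{In-Context Learning with Bounded Tokens}\label{sec:cost}

Section~\ref{sec:cost:lower} proves the lower bound on the cost. Section~\ref{sec:cost:head} introduces a family of frozen heads. We apply it to one step in Section~\ref{sec:cost:step} and to a ball in Section~\ref{sec:cost:ball}.

Throughout, $d=2h$ is even, $0<\tau\le1/2$ and $0<\epsilon\le\tau/10$. We use the form of the cost given in Part 2 of Lemma~\ref{lem:reduction}. For $Z\in\R^{h\times h}$, let
\begin{align*}
G(Z):=\begin{pmatrix}0&I+Z\\I-Z^\top&0\end{pmatrix}.
\end{align*}
Then $\|G(Z)-G(Z')\|=\|Z-Z'\|$. With $\mu_0:=1$ and $\mu_1:=1-\tau$, we have $X_t=G(\mu_0I)$ and $X_{t+1}=G(\mu_1I)$. Write $G(\mu I)=S_*+\mu K_*$, where $S_*$ is symmetric and $K_*$ is skew-symmetric. Both are orthogonal, and $T_*:=S_*^{-1}K_*=\diag(-I,I)$.

\subsection{Lower Bound}\label{sec:cost:lower}

The token subspaces used before and after the step share at least $d-k$ dimensions. We show that their intersection is almost invariant under a linear map. A polynomial in that map then produces a shared vector that is very short in one set of coordinates and long in the other.

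\begin{lemma}\label{lem:cost_lower}
If $k,r\ge0$ are integers with $4kr<d-k$, then $\cost(\{X_t,X_{t+1}\},k,\epsilon)\ge\frac12(\tau/(5\epsilon))^r$.
\end{lemma}

\begin{proof}
Let $W$ have size $d+k$. For $i=0,1$, suppose that $\|P_iWP_i^\top-G(\mu_iI)\|\le\epsilon$ and $\|W\|\cdot\|P_i\|^2\le\kappa$. Let $S_i:=P_iS_WP_i^\top$ and $K_i:=P_iK_WP_i^\top$.

{\bf Step 1: two separated spectra.}
We have $\|S_i-S_*\|\le\epsilon\le1/20$, so $\|S_i^{-1}\|\le20/19$. The matrix $T_i:=S_i^{-1}K_i$ satisfies
\begin{align}\label{eq:T}
T_i-\mu_iT_*=S_i^{-1}\big((K_i-\mu_iK_*)-\mu_i(S_i-S_*)T_*\big).
\end{align}
So $\|T_i-\mu_iT_*\|\le2.2\epsilon$, and $\|T_i^2-\mu_i^2I\|\le2.2\epsilon(2+2.2\epsilon)\le5\epsilon$. Also $\mu_0^2-\mu_1^2\ge1.5\tau$ and $5\epsilon\le0.5\tau$. Hence, for every $u\in\R^d$,
\begin{align}\label{eq:gap}
\|(T_i^2-\mu_i^2I)u\|_2\le5\epsilon\|u\|_2,\qquad\|(T_{1-i}^2-\mu_i^2I)u\|_2\ge\tau\|u\|_2 .
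\end{align}

{\bf Step 2: the shared subspace.}
Let $\cR:=\{(u_0,u_1)\in\R^{2d}:P_0^\top u_0=P_1^\top u_1\}$. Its dimension is at least $2d-(d+k)=d-k$. On $\cR$ we have $S_iu_i=P_iS_WP_{1-i}^\top u_{1-i}$, and therefore
\begin{align}\label{eq:compare}
\|u_i\|_2\le2\kappa\|u_{1-i}\|_2\qquad(i=0,1).
\end{align}

{\bf Step 3: almost invariance.}
Let $\mathsf S:=S_0\oplus(-S_1)$ and $\mathsf T:=T_0\oplus T_1$, so that $\mathsf S\mathsf T=K_0\oplus(-K_1)$. By the definition of $\cR$, the bilinear forms $\mathsf S$ and $\mathsf S\mathsf T$ both vanish on $\cR\times\cR$. So $\cR$ and $\mathsf T\cR$ both lie in $\cR^\perp$, the orthogonal space of $\cR$ with respect to $\mathsf S$. Since $\mathsf S$ is invertible,
\begin{align*}
\dim(\cR^\perp/\cR)=2d-2\dim\cR\le2k .
\end{align*}
Let $\cR_j:=\{u:u,\mathsf Tu,\dots,\mathsf T^ju\in\cR\}$. Then $\cR_{j+1}$ is the kernel of the map $\cR_j\to\cR^\perp/\cR$ induced by $\mathsf T^{j+1}$. So $\dim\cR_{j+1}\ge\dim\cR_j-2k$, and $\dim\cR_{2r}\ge d-k-4kr>0$.

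{\bf Step 4: the polynomial filter.}
Take a nonzero $u=(u_0,u_1)\in\cR_{2r}$, and choose $i$ with $\|u_i\|_2\le\|u_{1-i}\|_2$. The vector $(\mathsf T^2-\mu_i^2I)^ru$ lies in $\cR$. Thus
\begin{align*}
\tau^r\|u_{1-i}\|_2\le&~\|(T_{1-i}^2-\mu_i^2I)^ru_{1-i}\|_2\\
\le&~2\kappa\|(T_i^2-\mu_i^2I)^ru_i\|_2\\
\le&~2\kappa(5\epsilon)^r\|u_{1-i}\|_2,
\end{align*}
where the 1st step uses Eq.~\eqref{eq:gap}, the 2nd step uses Eq.~\eqref{eq:compare}, and the 3rd step uses Eq.~\eqref{eq:gap} and the choice of $i$. Since $u_{1-i}\ne0$, the lemma follows.
\end{proof}

\subsection{A Family of Frozen Heads}\label{sec:cost:head}

\begin{lemma}\label{lem:head}
Assume the following.
\begin{itemize}
\item $E,N\in\R^{(h+k)\times h}$, and $W:=\left(\begin{smallmatrix}0&E+N\\(E-N)^\top&0\end{smallmatrix}\right)$, which has size $d+k$.
\item $V\in\R^{h\times(h+k)}$, the matrix $V_0:=VE$ is invertible, and $VN=ZV_0$.
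\end{itemize}
Then $G(Z)=PWP^\top$ for some $P$ with $\|P\|^2=\|V\|\cdot\|V_0^{-1}\|$.
\end{lemma}

\begin{proof}
Let $P:=aV\oplus a^{-1}V_0^{-\top}$ with $a^2=\|V_0^{-1}\|/\|V\|$. The diagonal blocks of $PWP^\top$ vanish. The other two are $V(E+N)V_0^{-1}=I+Z$ and $(V(E-N)V_0^{-1})^\top=I-Z^\top$.
\end{proof}

\subsection{Upper Bound for One Step}\label{sec:cost:step}

\begin{lemma}\label{lem:cost_step}
If $d=4k\ell$, then $\cost(\{X_t,X_{t+1}\},k,\epsilon)\le C^\ell(\tau/\epsilon)^{\ell-1}$.
\end{lemma}

\begin{proof}
After a permutation of coordinates, $G(\mu I_h)$ is a direct sum of $k$ copies of $G(\mu I_{2\ell})$. So it suffices to treat $k=1$ and $h=2\ell$.

Let $y:=(x^2-1)/\tau$. We identify $\R^{h+1}$ with the polynomials in $x$ of degree at most $2\ell$, using the basis
\begin{align*}
1,\ x,\ y,\ xy,\ \dots,\ y^{\ell-1},\ xy^{\ell-1},\ y^\ell .
\end{align*}
Let $E$ be the inclusion of the polynomials of degree less than $2\ell$, and let $N$ be multiplication by $x$. Since $x\cdot xy^j=y^j+\tau y^{j+1}$, we have $\|N\|\le1+\tau$. So the matrix $W$ of Lemma~\ref{lem:head} has $\|W\|\le3$.

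Fix $\mu\in\{\mu_0,\mu_1\}$. For $1\le j\le\ell$, let $x_j:=\mu+j\epsilon/\ell$ and $y_j:=(x_j^2-1)/\tau$. Let $V$ be evaluation at the $2\ell$ points $\pm x_j$. Then $VN=ZV_0$ with $Z=\diag(x_1,\dots,x_\ell,-x_1,\dots,-x_\ell)$. The matrix $G(Z)$ is within $\epsilon$ of $G(\mu I_\ell\oplus(-\mu I_\ell))$. Swapping the coordinates $i$ and $h+i$ for $\ell<i\le2\ell$ turns the latter into $G(\mu I_h)$. It remains to bound $\|V\|\cdot\|V_0^{-1}\|$.

We have $|x_j-1|\le\tau$, so $1/2\le x_j\le3/2$ and $|y_j|\le3$. Hence the entries of $V$ are at most $3^\ell$ in absolute value. The columns of $V_0^{-1}$ are the coefficient vectors of the Lagrange polynomials
\begin{align*}
\frac12\Big(1\pm\frac x{x_j}\Big)\prod_{i\ne j}\frac{y-y_i}{y_j-y_i}.
\end{align*}
Their denominators satisfy
\begin{align*}
\prod_{i\ne j}|y_j-y_i|\ge\Big(\frac\epsilon{\ell\tau}\Big)^{\ell-1}(j-1)!\,(\ell-j)!\ge\Big(\frac\epsilon{2e\tau}\Big)^{\ell-1},
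\end{align*}
where the 1st step uses $x_i+x_j\ge1$, and the 2nd step uses $\binom{\ell-1}{j-1}\le2^{\ell-1}$ and $(\ell-1)!\ge(\ell/e)^{\ell-1}$. So the entries of $V_0^{-1}$ are at most $\frac32(8e\tau/\epsilon)^{\ell-1}$ in absolute value. Both matrices have $O(\ell)$ rows and columns, and Lemma~\ref{lem:head} completes the proof.
\end{proof}

\subsection{Upper Bound for a Ball}\label{sec:cost:ball}

\begin{lemma}\label{lem:cost_ball}
If $d=4k\ell$ and $\tau\le c$, then $\cost(\{X:\|X-X_t\|\le\tau\},k,\epsilon)\le C^\ell(\tau/\epsilon)^{2\ell-1}$.
\end{lemma}

\begin{proof}
Let $\|X-X_t\|\le\tau$ and $T:=S_X^{-1}K_X$. As in Eq.~\eqref{eq:T}, we have $\|T-T_*\|=O(\tau)$. Integrating the resolvent of $T$ over the circles of radius $1/2$ about $-1$ and $1$ gives two real spectral projections. They are within $O(\tau)$ of $\diag(I,0)$ and $\diag(0,I)$. So there is a matrix $[Q_1,Q_2]=I+O(\tau)$ with $TQ_j=Q_jM_j$, where each $M_j$ has its spectrum inside one of the circles.

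Since $T^\top S_X=-S_XT$, the matrix $\Gamma_j:=Q_j^\top S_XQ_j$ satisfies $M_j^\top\Gamma_j+\Gamma_jM_j=0$. The spectra of $M_j$ and $-M_j$ are disjoint, so $\Gamma_j=0$. Then also $Q_j^\top K_XQ_j=\Gamma_jM_j=0$. Replacing $Q_2$ by $Q_2(Q_1^\top S_XQ_2)^{-1}$, we obtain $Q=I+O(\tau)$ with
\begin{align*}
Q^\top XQ=G(I+\tau Y),\qquad\|Y\|\le C,\qquad\|Q^{-1}\|\le2 .
\end{align*}
So it suffices to approximate $G(I+\tau Y)$ within $\epsilon/4$.

After an orthogonal change of basis, $Y$ is block upper Hessenberg, with blocks $Y_{ij}\in\R^{k\times k}$ for $1\le i,j\le2\ell$. Raise the singular values of each $Y_{j+1,j}$ to at least $\delta:=\epsilon/(4\tau)$. This moves $Y$ by at most $\delta$ in spectral norm, and we keep the name $Y$ for the result. Let $U_j\in\R^{h\times k}$ be the $j$-th block column of $I_h$, and let
\begin{align*}
V:=[U_1,YU_1,\dots,Y^{2\ell}U_1].
\end{align*}
Let $E$ and $E'$ select the first and the last $2\ell$ block columns, and let $N:=E+\tau E'$. These matrices do not depend on $X$. We have $VN=(I+\tau Y)V_0$, $\|W\|\le3$ and $\|V\|\le C^\ell$. The Hessenberg form gives
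\begin{align*}
U_{j+1}=\Big(YU_j-\sum_{i\le j}U_iY_{ij}\Big)Y_{j+1,j}^{-1}.
\end{align*}
By induction, $U_j=V_0\Phi_j$, where $\Phi_j$ is supported on its first $j$ block rows and $\|\Phi_j\|\le(C/\delta)^{j-1}$. So $V_0^{-1}=[\Phi_1,\dots,\Phi_{2\ell}]$ has norm at most $2\ell(C/\delta)^{2\ell-1}$. Lemma~\ref{lem:head} completes the proof.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Since $4k(\ell-1)=d-4k<d-k$, Part 1 is Lemma~\ref{lem:cost_lower} with $r=\ell-1$. Parts 2 and 3 are Lemmas~\ref{lem:cost_step} and \ref{lem:cost_ball}.
\end{proof}

\end{document}
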